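# Multi-Pass Stochastic Mirror Descent: A Dimension Threshold for Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generalization of stochastic composite mirror descent with the $p$-norm mirror map, run for many passes over $n$ examples in $\mathbb R^d$. The losses are convex, Lipschitz and globally smooth in the $p$-norm, and the population risk has a minimizer of bounded norm. Fix $1<p<2$, and consider the unregularized method with predetermined, non-increasing step sizes that place most of their sum after the first $O(\log n)$ passes. We prove that its best worst-case excess risk is, up to logarithmic factors,
$$n^{-1/2}+\min\{1,\;d^{\,2-2/p}/n\}.$$
The second term is absent for Euclidean SGD and for one-pass mirror descent. Our upper bound holds with high probability, allows convex regularizers, and is nearly dimension-free for the sparse choice $p\approx1+1/\log d$. Our lower bound uses a realizable problem on which the iterates stay bounded. If smoothness is dropped, every such step size schedule has constant worst-case excess risk in polynomial dimension.

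## 1 Introduction

Stochastic gradient descent (SGD) is usually run for several passes over the training set. For smooth convex losses this is safe: suitable step sizes give excess risk $O(n^{-1/2})$ for any number of passes and in any dimension [12].

Stochastic composite mirror descent (SCMD) adapts SGD to a non-Euclidean norm and to a regularizer [9]. Its standard instance uses the mirror map $\frac12\|w\|_p^2$ with $1<p\le2$. Lei and Tang [13] proved that square-summable step sizes keep the iterates of SCMD bounded, up to a logarithm, with high probability. They read this as an indication that SCMD does not overfit however long it runs, and they derived generalization bounds for the special case of kernel SGD.

Existing tools do not settle whether this reading is correct for $p<2$. Firstly, mirror steps need not be non-expansive, so the stability argument for SGD does not apply [3]. Secondly, uniform convergence for general Lipschitz convex losses requires $n\gtrsim d$ [10], whereas mirror descent is designed for $d\gg n$. Thirdly, mirror descent can be very sensitive to its initialization [22], but sensitivity alone does not imply a large population risk.

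In this paper we answer the question for globally smooth, Lipschitz convex losses with a bounded population minimizer. Let $q=p/(p-1)$, and fix $p<2$. For the multi-pass schedules of Assumption 3, and up to logarithmic factors:

- the optimal rate $n^{-1/2}$ is attainable exactly when $d\le n^{q/4}$;
- the best worst-case rate is $d^{2/q}/n$ when $n^{q/4}\le d\le n^{q/2}$;
- no polynomial rate is attainable when $d\ge n^{q/2}$.

In the worst case, early stopping therefore gains only logarithmic factors over exact empirical risk minimization on a ball.

The analysis rests on two ideas. For the upper bound, we show that the square root of a non-negative smooth convex function concentrates under random sparsification, just as a linear prediction does. For the lower bound, we use the fact that a $p$-norm iterate responds very weakly in coordinates where its dual iterate is small. A convex loss can exploit this to double a vector repeatedly, and so amplify a faint fingerprint of the sample to constant size.

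Section 2 describes the algorithm. Sections 3 and 4 state the upper and lower bounds. Section 5 discusses related work and Section 6 concludes. Proofs are in the Supplementary Material.

## 2 Stochastic Composite Mirror Descent

We consider the problem
$$\min_{w\in\mathbb R^d}\ \phi(w)=F(w)+r(w),\qquad F(w)=\mathbb E_z[f(w,z)],$$
where $r:\mathbb R^d\to[0,\infty]$ is closed and convex with $r(0)=0$. For an i.i.d. sample $\mathbf z=(z_1,\dots,z_n)$ with $n\ge3$, let $F_{\mathbf z}=\frac1n\sum_if(\cdot,z_i)$ and $\phi_{\mathbf z}=F_{\mathbf z}+r$.

Let $1<p\le2$, $q=p/(p-1)$ and $\Psi(w)=\frac12\|w\|_p^2$, with Bregman distance $D_\Psi$. Starting from $w_1=0$, multi-pass SCMD draws independent uniform indices $i_t\in\{1,\dots,n\}$ and sets
$$w_{t+1}=\arg\min_w\ \eta_t\big[\langle w-w_t,\nabla f(w_t,z_{i_t})\rangle+r(w)\big]+D_\Psi(w,w_t).\tag{2.1}$$
A *schedule* is a deterministic sequence $\eta_1\ge\dots\ge\eta_T>0$. We write
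$$S=\sum_{t=1}^T\eta_t,\qquad V=\sum_{t=1}^T\eta_t^2,\qquad \bar w_T=\frac1S\sum_{t=1}^T\eta_tw_t .$$
When $r=0$, the update has the dual form
$$\theta_{t+1}=\theta_t-\eta_t\nabla f(w_t,z_{i_t}),\qquad w_t(i)=\|\theta_t\|_q^{2-q}\,\theta_t(i)^{\langle q-1\rangle},\tag{2.2}$$
where $\theta_1=0$ and $a^{\langle q-1\rangle}=|a|^{q-2}a$.

The letter $C$ denotes absolute constants. The positive constants $c_p,C_p$ depend only on $p$.

## 3 Generalization Error Bounds

We use two assumptions. Neither requires the loss to depend on $w$ through a linear prediction.

**Assumption 1.** Each $f(\cdot,z)$ is non-negative, convex and differentiable on $\mathbb R^d$, with $\|\nabla f(w,z)\|_q\le1$. The population objective $\phi$ has a minimizer $w^*$.

**Assumption 2.** For all $z$ and all $w,w'\in\mathbb R^d$, we have $\|\nabla f(w,z)-\nabla f(w',z)\|_q\le\|w-w'\|_p$.

For $\delta\in(0,1)$, set $L_\delta=\log^2n\,\log(2d)+\log(3/\delta)$. Our first theorem is independent of the algorithm. It shows that smoothness reduces the relevant dimension from $d$ to $d^{2/q}$. The results of this section are proved in Supplementary Material B.

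**Theorem 1.** *Let Assumptions 1 and 2 hold and let $R>0$. With probability at least $1-\delta$, every $w$ with $\|w-w^*\|_p\le R$ satisfies*
$$\phi(w)-\phi(w^*)\le43\big(\phi_{\mathbf z}(w)-\phi_{\mathbf z}(w^*)\big)+CR\sqrt{\frac{q\log(3/\delta)}n}+CR^2\,\frac{d^{2/q}L_\delta}{n}.$$

Combining this with a bound on the iterates gives a guarantee for SCMD.

**Theorem 2.** *Let Assumptions 1 and 2 hold. For every schedule, with probability at least $1-\delta$,*
$$\phi(\bar w_T)-\phi(w^*)\le Cq^3\Big(\|w^*\|_p^2+\Big(V+\frac{S^2}n\Big)\log\frac3\delta\Big)\Big(\frac1S+\frac{d^{2/q}L_\delta}n\Big).\tag{3.1}$$
*If the domain of $r$ has $p$-norm diameter at most $R$, then with probability at least $1-\delta$,*
$$\phi(\bar w_T)-\phi(w^*)\le C\Big(\frac{R^2+qV\log(3/\delta)}S+R\sqrt{\frac{q\log(3/\delta)}n}+R^2\,\frac{d^{2/q}L_\delta}n\Big).\tag{3.2}$$

**Corollary 3.** *Let Assumptions 1 and 2 hold with $\|w^*\|_p\le1$. Take any $T\ge n$ and $\eta_t=\sqrt n/T$. With probability at least $1-\delta$,*
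$$\phi(\bar w_T)-\phi(w^*)\le Cq^3\log\frac3\delta\,\Big(\frac1{\sqrt n}+\frac{d^{2/q}L_\delta}n\Big).$$

**Remark 1.** For sparse problems one takes $q$ of order $\log d$ [18]. Then $d^{2/q}$ is a constant, and Corollary 3 gives the rate $n^{-1/2}$ up to logarithms for any number of passes. If, in addition, the domain is bounded and the steps are square-summable, then (3.2) does not deteriorate as $T\to\infty$. In this regime the immunity suggested in [13] does hold, and the bounds involve no empirical minimizer.

## 4 Lower Bounds

A schedule that becomes negligible after the first pass is in effect a one-pass method. The next assumption excludes this.

**Assumption 3.** With $n_0=\lceil20n\log n\rceil$, we have $T\ge n_0$ and $\sum_{t=1}^{n_0}\eta_t\le S/4$.

The assumption does not restrict the scale of the steps. For $\eta_t=\eta_1t^{-\alpha}$ with $0\le\alpha<1$, it holds once $T\ge(4/(1-\alpha))^{1/(1-\alpha)}n_0$, that is, after $O(\log n)$ passes. The results of this section are proved in Supplementary Material C.

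### 4.1 Smooth Losses

**Theorem 4.** *Fix $1<p<2$. Let $n\ge C_p$, let $1\le m\le n$ be an integer, and let $d\ge C_pm^{q/2}\log n$. For every schedule satisfying Assumption 3 with $S\ge C_p$, there is a problem with $r=0$ that has the following properties.*

*(a) Assumption 1 holds, $\|w^*\|_p\le1$, and $f(w^*,z)=0$ for every $z$.*

*(b) If $S\ge C_p(\log n)^{7q}$, then Assumption 2 also holds.*

*(c) With probability at least $1-1/n-e^{-m/24}$, we have $\max_{t\le T}\|w_t\|_p\le1$ and*
$$\min\{F(\bar w_T),F(w_T)\}-F(w^*)\ge c_p\,\frac mn .$$

*(d) $\mathbb E[F(\bar w_T)]-F(w^*)\ge c_pm/n$.*

**Remark 2.** Take $m=n$ and the square-summable steps $\eta_t=\eta_1t^{-\alpha}$ considered in [13], with $\eta_1$ fixed and $1/2<\alpha<1$. For large $n$, Theorem 4 gives constant excess risk after $O(\log n)$ passes, although the problem is smooth and realizable and the iterates are bounded. Hence the intuition of [13, Remark 1] fails in general for $p<2$. No theorem of [13] is contradicted.

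We now optimize over schedules. Define
$$\mathcal R_p(n,d)=\inf_{\text{schedules}}\ \sup_{\text{problems}}\ \mathbb E[F(\bar w_T)]-F(w^*).$$
The infimum is over schedules of any length satisfying Assumption 3. The supremum is over problems on $\mathbb R^d$ with $r=0$ that satisfy Assumptions 1 and 2 with $\|w^*\|_p\le1$. The following is our main result.

**Theorem 5.** *Fix $1<p<2$. For all $n\ge C_p$ and $d\ge1$,*
$$c_p\Big(\frac1{\sqrt n}+\min\Big\{\frac{d^{2/q}}{n\log n},\frac1{(\log n)^{7q}}\Big\}\Big)\le\mathcal R_p(n,d)\le C_p\Big(\frac1{\sqrt n}+\min\Big\{\frac{d^{2/q}\log^3n}n,1\Big\}\Big).$$

**Remark 3.** The exponent $2/q=2-2/p$ increases to one as $p\uparrow2$. Yet $\mathcal R_2(n,d)=O(n^{-1/2})$ for all $d$ [12]. The dependence on the dimension is therefore discontinuous at the Euclidean mirror map.

### 4.2 Losses without a Smoothness Bound

For $p=2$, Assumption 1 alone permits the rate $n^{-1/2}$, using $T=n^2$ and $\eta_t=n^{-3/2}$ [5]. For $p<2$, small steps do not help.

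**Corollary 6.** *Fix $1<p<2$, and let $n\ge C_p$ and $d\ge C_pn^{q/2}\log n$. For every schedule satisfying Assumption 3, there is a problem with $r=0$, satisfying Assumption 1 with $\|w^*\|_p\le1$, such that $\mathbb E[F(\bar w_T)]-F(w^*)\ge c_p$.*

## 5 Related Work and Discussions

### 5.1 Stability of Mirror Descent

Asi et al. [3] showed that entropic mirror steps are not contractive, and asked whether their stability bound for linear losses extends to convex losses. Attia and Koren [4] obtained a stable variant by adding a strongly convex regularizer. The closest earlier result is that of Vansover-Hager et al. [22], who construct mirror maps and smooth convex objectives for which a perturbation of the initial point grows exponentially. Theorem 4 concerns the population risk itself, for the standard map $\Psi$ started at zero.

Positive results for early-stopped mirror descent were known for linear models [20, 23]. Theorem 2 covers general smooth convex losses.

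### 5.2 Overfitting of Gradient Methods

Euclidean gradient methods can overfit non-smooth losses [1, 14, 17, 21]. These bounds scale as $\eta\sqrt T$ and vanish when the steps are small enough. From this line of work we borrow the plan of recording the sample in the iterate and then moving towards a bad empirical minimizer. The loss that penalizes this minimizer is a variant of Feldman's [10].

The new component is the amplifier that produces the movement. It resembles a switched-capacitor charge pump, is smooth, and works for arbitrarily small steps. Bourgain's theorem [7] lets us fit it into dimension $O(m^{q/2}\log n)$.

### 5.3 Empirical Risk Minimization

For Lipschitz convex losses, Feldman [10] proved that empirical risk minimization needs $\Omega(d)$ examples in $\ell_p$ geometry. Carmon et al. [8] proved the rate $d/n+n^{-1/2}$, up to logarithms. We use their decomposition of the excess risk into a linear term and a non-negative Bregman term. Theorem 1 replaces $d$ by $d^{2/q}$ under global smoothness. The sparse vectors in its proof leave the $p$-norm ball, so our argument needs smoothness outside that ball.

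Random sparsification is due to Maurey [15], and was applied to smooth functions in [11]. We follow the margin argument of Schapire et al. [16]. For linear models, inequalities like Lemma B.1 appear in [19]. Control of unprojected iterates through gradient concentration appears in [2].

## 6 Conclusions

For fixed $1<p<2$ and globally smooth, Lipschitz convex losses, multi-pass $p$-norm mirror descent pays an additional worst-case excess risk of $\min\{1,d^{2/q}/n\}$, up to logarithms. Bounded iterates prevent overfitting below the dimension $n^{q/2}$ and fail to do so above it. We have not optimized the logarithmic factors. Our hard instance depends on $S$, and data-dependent step sizes remain open.

---

# Supplementary Material

## A Technical Lemmas

### A.1 Standard Facts

We use the Chernoff, McDiarmid, Efron–Stein and maximal Azuma inequalities in their usual forms; see, e.g., [6]. We also use two facts on $\ell_p$ geometry. The first is $D_\Psi(w,w')\ge\|w-w'\|_p^2/(2q)$. The second is $\mathbb E\|\sum_i\xi_i\|_q^2\le q\sum_i\mathbb E\|\xi_i\|_q^2$ for independent centered vectors $\xi_i$.

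The next lemma lists standard properties of the Moreau envelope.

**Lemma A.1.** *Let $g\ge0$ be convex and $L$-Lipschitz on a Euclidean space, and let $g_\mu(v)=\min_{v'}\{g(v')+\|v-v'\|_2^2/(2\mu)\}$. Then $g_\mu$ is convex, $L$-Lipschitz and $\mu^{-1}$-smooth, and $0\le g_\mu\le g$. Moreover, $\nabla g_\mu(v)\in\partial g(v')$ for some $v'$ with $\|v'-v\|_2\le\mu L$.*

### A.2 Euclidean Subspaces of $\ell_q$

Bourgain [7, Theorem 1] proved the following for $q>2$. Among any $k$ orthonormal functions bounded by one on a probability space, there are at least $k^{2/q}$ on whose span $\|\cdot\|_{L_q}\le\Lambda\|\cdot\|_{L_2}$. Here $\Lambda\ge1$ depends only on $q$.

Apply this to the non-constant Walsh functions. For every $N$ we obtain $M\le C_pN^{q/2}$ and vectors $\psi_1,\dots,\psi_M\in\mathbb R^N$ with
$$\frac1M\sum_l\psi_l=0,\qquad\frac1M\sum_l\psi_l\psi_l^\top=I,\qquad\Big(\frac1M\sum_l|\langle y,\psi_l\rangle|^q\Big)^{1/q}\le\Lambda\|y\|_2.\tag{A.1}$$

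**Lemma A.2.** *Let $q>2$ and $\beta=\min\{1,q-2\}$. For $0\le a\le1$ and $\|y\|_2\le1$,*
$$\Big\|\frac1M\sum_l\big(a+\langle y,\psi_l\rangle\big)^{\langle q-1\rangle}\psi_l-(q-1)a^{q-2}y\Big\|_2\le C_p\|y\|_2^{1+\beta}.$$

*Proof.* Put $g_l=\langle y,\psi_l\rangle$ and $e_l=(a+g_l)^{\langle q-1\rangle}-a^{q-1}-(q-1)a^{q-2}g_l$. By (A.1), the vector in question equals $\frac1M\sum_le_l\psi_l$. By Hölder's inequality and (A.1), its norm is at most $\Lambda(\frac1M\sum_l|e_l|^p)^{1/p}$.

Taylor's formula gives $|e_l|\le C_p(|g_l|^{1+\beta}+|g_l|^{q-1})$. Since $p(1+\beta)\le p(q-1)=q$, another application of (A.1) finishes the proof. $\square$

## B Proofs for Generalization Error Bounds

We first compare the population and empirical means of a non-negative smooth convex function. The idea is to treat each dyadic level of the function separately, with a sparsity adapted to that level.

**Lemma B.1.** *Let $Q(\cdot,z)\ge0$ be convex with $Q(0,z)=0$ and $\|\nabla Q(v,z)-\nabla Q(v',z)\|_\infty\le\|v-v'\|_1$ for all $v,v'$. Let $b>0$. With probability at least $1-\delta/3$, every $v$ with $\|v\|_1\le b$ satisfies*
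$$\mathbb E_zQ(v,z)\le\frac{43}n\sum_{i=1}^nQ(v,z_i)+\frac{Cb^2L_\delta}n.$$

*Proof.* Non-negativity and smoothness give $\|\nabla Q\|_\infty^2\le2Q$. Hence $g=\sqrt Q$ is $1$-Lipschitz in $\ell_1$, and $g(v,z)\le b$ when $\|v\|_1\le b$.

Fix $v$ and $z$. Let $\xi_1,\dots,\xi_k$ be i.i.d. vectors in $\{0,\pm be_1,\dots,\pm be_d\}$ with mean $v$, and let $\hat v$ be their average. Pass from $v$ to $\hat v$ by adding the centered increments $(\xi_i-v)/k$ one at a time. Each has $\ell_1$ norm at most $2b/k$, so convexity and smoothness give
$$Q(v,z)\le\mathbb E\,Q(\hat v,z)\le Q(v,z)+2b^2/k.$$
Changing one $\xi_i$ changes $g(\hat v,z)$ by at most $2b/k$, so the variance of $g(\hat v,z)$ is at most $b^2/k$. It follows that $|(\mathbb Eg(\hat v,z))^2-g(v,z)^2|\le2b^2/k$, and therefore
$$|\mathbb Eg(\hat v,z)-g(v,z)|\le b\sqrt{2/k}.$$
For $0<a\le b$, take $k=\lceil32b^2a^{-2}\log(2n)\rceil$. The last bound is then at most $a/4$, and McDiarmid's inequality yields
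$$\Pr{}_{\hat v}\big\{|g(\hat v,z)-g(v,z)|>a/2\big\}\le1/n.\tag{B.1}$$

Let $P$ and $P_n$ denote the population and empirical laws of $z$, and let $l_0=\lceil\log_2n\rceil$. The vector $\hat v$ lies in a fixed set of at most $(2d+1)^k$ points. By the multiplicative Chernoff bound, with probability at least $1-\delta/(3l_0)$, every point $u$ of this set satisfies
$$P\{g(u,\cdot)>\tfrac{3a}2\}\le2P_n\{g(u,\cdot)>\tfrac{3a}2\}+\frac{8k\log(2d+1)+8\log(3l_0/\delta)}n.$$
Average over $u=\hat v$ and apply (B.1) on both sides. Simultaneously for all $\|v\|_1\le b$,
$$P\{g(v,\cdot)>2a\}\le2P_n\{g(v,\cdot)>a\}+\frac{3+8k\log(2d+1)+8\log(3l_0/\delta)}n.\tag{B.2}$$

Take a union bound over $a_l=2^{-l}b$ for $2\le l\le l_0$. Every number $g\in[0,b]$ satisfies
$$g^2\le\frac{4b^2}{n^2}+16\sum_la_l^2\,\mathbb I\{g>2a_l\},\qquad\sum_la_l^2\,\mathbb I\{g>a_l\}\le\frac43g^2.$$
Multiply (B.2) by $16a_l^2$ and sum over $l$. Since $a_l^2k\le33b^2\log(2n)$ at each level and $128/3\le43$, the claim follows. $\square$

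*Proof of Theorem 1.* Define
$$Q(v,z)=f(w^*+v,z)-f(w^*,z)-\langle v,\nabla f(w^*,z)\rangle.$$
It satisfies the hypotheses of Lemma B.1, because $\|\cdot\|_\infty\le\|\cdot\|_q$ and $\|\cdot\|_p\le\|\cdot\|_1$. For $w$ in the domain of $r$, put $v=w-w^*$ and $\ell(w)=\langle v,\nabla F(w^*)\rangle+r(w)-r(w^*)$. Optimality of $w^*$ gives $\ell(w)\ge0$, and
$$\phi(w)-\phi(w^*)=\mathbb E_zQ(v,z)+\ell(w).$$
With $\zeta=\|\nabla F_{\mathbf z}(w^*)-\nabla F(w^*)\|_q$, we also have
$$\Delta(w):=\phi_{\mathbf z}(w)-\phi_{\mathbf z}(w^*)+\zeta\|v\|_p\ \ge\ \frac1n\sum_iQ(v,z_i)+\ell(w)\ \ge\ 0.$$
Since $\|v\|_1\le d^{1/q}\|v\|_p$, Lemma B.1 shows that with probability at least $1-\delta/3$,
$$\phi(w)-\phi(w^*)\le43\Delta(w)+CR^2d^{2/q}L_\delta/n\qquad\text{whenever }\|v\|_p\le R.\tag{B.3}$$
Finally, $\mathbb E\zeta\le2\sqrt{q/n}$, and changing one example changes $\zeta$ by at most $2/n$. So with probability at least $1-\delta/3$,
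$$\zeta\le\bar\zeta:=4\sqrt{q\log(3/\delta)/n}.\tag{B.4}$$
The theorem follows from (B.3) and (B.4). $\square$

*Proof of Theorem 2.* Write $g_t=\nabla f(w_t,z_{i_t})$. The standard one-step inequality for (2.1), as in [9], is
$$\eta_t\big[\langle w_t-w^*,g_t\rangle+r(w_{t+1})-r(w^*)\big]\le D_\Psi(w^*,w_t)-D_\Psi(w^*,w_{t+1})+q\eta_t^2/2.$$
Since $r\ge0$, $r(w_1)=0$ and the steps are non-increasing, $\sum_{k\le t}\eta_kr(w_k)\le\sum_{k\le t}\eta_kr(w_{k+1})$. Summing and using the convexity of $F_{\mathbf z}$, we get
$$\frac{\|w_{t+1}-w^*\|_p^2}{2q}+\sum_{k\le t}\eta_k\Delta(w_k)\le\frac{\|w^*\|_p^2+qV}2+\zeta\sum_{k\le t}\eta_k\|w_k-w^*\|_p+\sum_{k\le t}\xi_k,\tag{B.5}$$
where $\xi_k=\eta_k\langle w_k-w^*,\nabla F_{\mathbf z}(w_k)-g_k\rangle$.

Fix a deterministic $R$. Given $\mathbf z$, the variables $\xi_k\mathbb I\{\|w_k-w^*\|_p\le R\}$ are martingale differences bounded by $2R\eta_k$. With probability at least $1-\delta/3$, all their partial sums are at most $2R\sqrt{2V\log(3/\delta)}$. Assume this event, (B.3) and (B.4), and put
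$$\gamma=\bar\zeta S+2\sqrt{2V\log(3/\delta)}.$$
If $w_1,\dots,w_t$ lie within distance $R$ of $w^*$, the right side of (B.5) is at most $(\|w^*\|_p^2+qV)/2+R\gamma$.

For (3.1), choose $R^2=2q(\|w^*\|_p^2+qV)+16q^2\gamma^2$. The last bound is then at most $R^2/(2q)$. As $\Delta\ge0$, induction shows that all iterates lie within distance $R$ of $w^*$. By convexity, $\Delta(\bar w_T)\le R^2/(2qS)$, and (B.3) gives (3.1).

For (3.2), all iterates are within the given $R$ of $w^*$, and $\|w^*\|_p\le R$. Hence $S\Delta(\bar w_T)\le(R^2+qV)/2+R\gamma$. Applying (B.3) completes the proof. $\square$

Corollary 3 is the case $S=\sqrt n$, $V\le1$ of (3.1).

## C Proofs for Lower Bounds

The construction records the set $U$ of observed labels and writes a tiny multiple of a codeword $u_U$ into one block of coordinates. The codeword then passes through $O(\log n)$ blocks and doubles at each transfer. By Lemma A.2, a block with $a=0$ absorbs a dual vector $y$ with almost no primal response. Raising $a$ turns the response on and drives $y$ into the next block. In the last block, the codeword is penalized exactly by the labels outside $U$.

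In this section, $c$ and the constants in $O(\cdot)$ depend only on $q$. We first choose an integer $J$ large in terms of $q$, and then take $n$ large in terms of $q$ and $J$. We construct a problem with $\|w^*\|_p\le5$ and rescale it at the end.

### C.1 Construction

**Parameters.** Set
$$\vartheta=n^{-3q},\qquad K=\lceil\log_2(240n/\vartheta^2)\rceil=O(\log n),\qquad\kappa=\frac{10\cdot2^{-K}}\vartheta\le\frac\vartheta{24n},$$
$$c_1=(q-1)40^{2-q},\qquad C_1=(q-1)3^{q-2},\qquad B=J^{-4(q-2)}2^{-J},\qquad\tau=\frac{c_1B}{20}.$$
Define times $\sigma_K=0.65$ and $\sigma_{j-1}=\sigma_j+12j^{-2}$ for $J<j\le K$. Thus $\sigma_J\le0.65+12/J$.

By Hoeffding's inequality and a union bound, there are $N=O(m)$ and unit vectors $u_W\in\mathbb R^N$, indexed by the subsets $W$ of $\{1,\dots,m\}$, with
$$|\langle u_W,u_{W'}\rangle|\le c_1/(40C_1)\qquad(W\ne W').\tag{C.1}$$
Take $M$ and $\psi_l$ as in (A.1).

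**Distribution.** The example $z$ equals each label $k\in\{1,\dots,m\}$ with probability $1/(2n)$, and equals $0$ otherwise. Let $U$ be the set of non-zero labels in the sample.

**Coordinates.** A vector $w$ consists of two scalars $w_+,w_-$, a vector $X\in\mathbb R^m$, and blocks $w^{(j)}\in\mathbb R^M$ for $J\le j\le K$. This uses $O(m^{q/2}\log n)$ coordinates, and any others are left unused. Define the linear features
$$\chi=w_+-w_-,\qquad A_j=M^{-1/q}\sum_lw^{(j)}(l),\qquad Y_j=M^{-1/q}\sum_lw^{(j)}(l)\,\psi_l.$$
Hölder's inequality and (A.1) give $|A_j|\le\|w^{(j)}\|_p$ and $\|Y_j\|_2\le\Lambda\|w^{(j)}\|_p$.

**Auxiliary functions.** For $\omega>0$, let $G_\omega(u)=\int_0^u\min\{1,\max\{0,v/\omega\}\}\,dv$. Its slope is $0$ for $u\le0$ and $1$ for $u\ge\omega$.

For a closed convex set $\mathcal C$, let $H_{\mathcal C}$ be the Moreau envelope, with parameter $1$, of the distance to $\mathcal C$. It is an increasing function of this distance, and equals half its square when the distance is at most one. Define
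$$E_j=j^{-6q-4}H_{\{0\}}\big(j^{6q+4}(\tfrac12Y_j-Y_{j-1})\big),\qquad\mathcal C_k=\{Y:\langle Y,u_W\rangle\le\tau\text{ for all }W\not\ni k\}.$$

Let $\Gamma(\chi,X,Y_K)$ be the Moreau envelope, with parameter $\vartheta/(24n)$, of $\max\{0,\max_W\ell_W\}$, where
$$\ell_W=\chi-0.55+\sum_{k\in W}(X_k-\vartheta)-\vartheta\langle u_W,Y_K\rangle.$$
Each $\ell_W$ is $\sqrt{3n}$-Lipschitz. By Lemma A.1, $\nabla\Gamma$ is a convex combination of the gradients of those pieces, among $0$ and the $\ell_W$, whose values are within $\vartheta/4$ of the maximum.

**Loss.** Define
$$\begin{aligned}\Phi(w,z)={}&G_1(2-w_+)&&\text{(clock)}\\&+\mathbb I\{z\ne0\}\,n^{-2}G_{n^{-2}}(2n^{-2}-X_z)&&\text{(recorder)}\\&+\kappa\,\Gamma(\chi,X,Y_K)&&\text{(encoder)}\\&+\sum_{j=J}^Kj^{-4}G_{j^{-2}}\big(\chi-\sigma_j-j^{-2}-A_j\big)&&\text{(carriers)}\\&+\sum_{j=J+1}^Kj^{-4}\Big[E_j+G_{j^{-2}}\big(\chi-\sigma_j-7j^{-2}-E_j\big)\Big]&&\text{(links)}\end{aligned}$$
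and
$$f(w,z)=\frac{\Phi(w,z)}S+\mathbb I\{z\ne0\}\,\frac{H_{\mathcal C_z}(Y_J)}{2\Lambda^2}.\tag{C.2}$$

**Lemma C.1.** *If $S\ge C_p$, then $f$ satisfies Assumption 1, and $f(w^*,\cdot)=0$ for some $w^*$ with $\|w^*\|_p\le5$. If $S\ge C_p(\log n)^{7q}$, then $f$ also satisfies Assumption 2.*

*Proof.* The function $(u,e)\mapsto e+G_\omega(u-e)$ is jointly convex and non-decreasing in $e$. Hence each link is convex. The other terms are convex functions of linear features, and all terms are non-negative and differentiable.

The clock, recorder and encoder are $O(1)$-Lipschitz and $O(1)$-smooth. The function $E_j$ is $O(1)$-Lipschitz and $O(j^{6q+4})$-smooth. So carrier $j$ and link $j$ are $O(j^{-4})$-Lipschitz and $O(j^{6q})$-smooth. Altogether, $\Phi$ is $O(1)$-Lipschitz and $O(K^{6q+1})$-smooth. The last term of (C.2) is $\frac12$-Lipschitz and $\frac12$-smooth.

Every term vanishes at the point with $w_+=w_-=2$, all $X_k=2n^{-2}$, and all blocks zero. This point has norm at most $5$. $\square$

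### C.2 Dynamics

Put $h_t=\eta_t/S$ and $s_t=\sum_{k<t}h_k\in[0,1]$. Assumption 3 gives $s_{n_0+1}\le1/4$, and $h_t\le1/(4n_0)$ for $t\ge n_0$.

**Lemma C.2.** *Given any sample, with probability at least $1-1/n$, every $k\in U$ satisfies*
$$\sum_{t:\,s_{t+1}\le1/2}h_t\,\mathbb I\{z_{i_t}=k\}\ge\frac1{10n}.$$

*Proof.* Keep only the terms with $t>n_0$. Their weights are at most $1/(4n_0)$ and sum to at least $1/5$, so the mean of the sum is at least $1/(5n)$. By Chernoff's bound, the failure probability for one label is at most $e^{-n_0/(10n)}\le n^{-2}$. Take a union bound. $\square$

We first study the iterates with the last term of (C.2) removed.

**Lemma C.3.** *Run (2.2) on the loss $\Phi/S$, and assume the event of Lemma C.2. Then for all $t\le T$ we have $\|w_t\|_p\le2$ and*
$$Y_J(w_t)=\mu_tu_U+O(B/J),$$
*where $0\le\mu_t\le C_1B$, and $\mu_t\ge c_1B$ whenever $s_t\ge0.8$.*

*Proof.* Let $\theta_+,\theta_-,x$ be the dual coordinates corresponding to $w_+,w_-,X$. The loss depends on block $j$ only through $A_j$ and $Y_j$. The dual block therefore has the form
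$$\theta^{(j)}(l)=M^{-1/q}\big(a_j+\langle y_j,\psi_l\rangle\big),$$
and iteration $t$ subtracts $h_t\partial_{A_j}\Phi$ from $a_j$ and $h_t\nabla_{Y_j}\Phi$ from $y_j$. In particular, $0\le a_j\le j^{-4}$.

By (2.2), each primal coordinate has the sign of its dual coordinate and is no larger in absolute value. Likewise, $|A_j|\le\|w^{(j)}\|_p\le a_j+\Lambda\|y_j\|_2$.

*Step 1: the scalar coordinates.* We always have $\theta_+\le s_t\le1$ and $x_k\le n^{-2}$, so the clock and the recorder act with slope one. The other terms have total $\chi$-derivative in $[0,1/4]$, and the encoder has $X_k$-derivative in $[0,\kappa]$. Hence
$$\theta_++\theta_-=s_t,\qquad0\le\theta_-\le s_t/4,\qquad\chi\le s_t,\qquad\|x\|_1\le2n^{-2}.\tag{C.3}$$
It follows inductively that only the clock and the recorder act while $s_t\le0.55-K^{-2}$. All blocks are zero during this period.

For $J<j\le K$, let *stage $j$* be the set of iterations with $\sigma_j\le s_t<\sigma_{j-1}$. Stage $J$ consists of those with $s_t\ge\sigma_J$, and the *preparation* consists of those with $s_t<\sigma_K$. Let $j(t)$ be the stage of iteration $t$, with $j(t)=K$ during the preparation. We prove by induction on $t$ that
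$$\|y_i\|_2\le8\cdot2^{-\max\{i,j(t)\}}\qquad(J\le i\le K).\tag{C.4}$$
Steps 2–5 assume (C.4) up to iteration $t$, describe all updates up to that iteration, and recover (C.4) at iteration $t+1$.

*Step 2: the clock is accurate.* Write $j=j(t)$. Before stage $i$ begins, the argument of $G$ in link $i$ is negative, since $\chi\le s_t<\sigma_i$. The same holds for carrier $i$: as long as $a_i=0$, we have $|A_i|\le8\Lambda2^{-i}<i^{-2}$. Thus $a_i=0$ until stage $i$ begins.

Consequently $\theta_-\le\kappa+2\sum_{i\ge j}i^{-4}$ and $\sum_ia_i\le\sum_{i\ge j}i^{-4}$. Together with (C.3) and (C.4), this shows that the coordinates of $\theta_t$ other than $\theta_+$ have $q$-norm $O(j^{-3})$. In particular, $\|w_t\|_p=\|\theta_t\|_q\le2$. For $s_t\ge1/2$ we also have $\theta_+\ge1/3$, so (2.2) gives
$$\chi=s_t-O(j^{-3}),\qquad\nu_t:=\|\theta_t\|_q^{2-q}\in[2^{2-q},3^{q-2}].$$
By Lemma A.2,
$$Y_i=\nu_t(q-1)a_i^{q-2}y_i+O(\|y_i\|_2^{1+\beta}).\tag{C.5}$$
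So $\|Y_i\|_2$ and $E_i$ are $O(2^{-i})$, and each $E_i$ is in its quadratic range.

Link $i$ therefore subtracts $\frac12h_tI_i$ from $y_i$ and adds $h_tI_i$ to $y_{i-1}$, where
$$I_i=g_i\,i^{6q}\big(\tfrac12Y_i-Y_{i-1}\big)$$
and $g_i\in[0,1]$ is one minus the slope of $G$ in that link. For large $J$, the errors $O(j^{-3})$ are smaller than $j^{-2}$. During stage $j$ we thus have:

- (i) carrier $j$ has slope one once $s_t\ge\sigma_j+3j^{-2}$;
- (ii) if $j>J$, then $g_j=1$ while $s_t\le\sigma_j+7j^{-2}$;
- (iii) $g_i=0$ for every $i>j$, because $s_t-\sigma_i-8i^{-2}\ge4(j+1)^{-2}\ge j^{-2}$.

*Step 3: leakage is negligible.* For large $J$, we have $O(j^{6q}2^{-j(1+\beta)})\le j^{-2}2^{-j}$ for all $j\ge J$. By (C.4) and (C.5),
$$\|I_i\|_2\le j^{-2}2^{-j}\tag{C.6}$$
for every $i<j$ during stage $j$, since then $a_i=a_{i-1}=0$. During the preparation, (C.6) holds for every $i$ with $j=K$.

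The bound in (C.6) is smaller at earlier stages, and $\sum_th_t=1$. Hence $\|y_i\|_2\le2j^{-2}2^{-j}$ for $i\le j-2$ through the end of stage $j$. The same bound holds for $y_{j-1}$ up to the start of stage $j$.

*Step 4: encoding.* Let $s_t\ge1/2$. For $k\in U$, Lemma C.2 gives $x_k\ge n^{-3}/10-\kappa$, so $X_k\ge cn^{-3(q-1)}\ge2\vartheta$. For $k\notin U$, we have $X_k\le0$. Since $\|Y_K\|_2\le1/4$,
$$\ell_U-\ell_W\ge\vartheta-2\vartheta\|Y_K\|_2\ge\vartheta/2\qquad(W\ne U).$$
If $0.55+K^{-2}\le s_t<\sigma_K$, then also $\ell_U>\vartheta/4$. On these iterations $\nabla\Gamma=\nabla\ell_U$, and the encoder adds exactly $10\cdot2^{-K}h_tu_U$ to $y_K$. On any iteration, it adds a vector of norm at most $10\cdot2^{-K}h_t$.

Combining this with Step 1 and (C.6), we find that $\|y_K\|_2\le2\cdot2^{-K}$ during the preparation, and
$$2^Ky_K=u_U+O(K^{-2})\quad\text{at the start of stage }K.\tag{C.7}$$

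*Step 5: doubling.* Let $j>J$, and let $v_j$ be the value of $2^jy_j$ at the start of stage $j$. By (iii), (C.5) and $a_{j-1}=0$, each iteration of this stage performs
$$y_j\leftarrow(1-h_t\lambda_t)y_j+e_t,\qquad\lambda_t=\tfrac14g_j\,j^{6q}\nu_t(q-1)a_j^{q-2}.$$
The norms of the errors $e_t$ sum to $O(j^{-2}2^{-j})$ over the stage. For $j=K$ this includes the encoder, because stage $K$ has length $O(K^{-2})$. We have $0\le h_t\lambda_t\le1$, since $h_t\le1/n$ and $\lambda_t=O(K^{6q})$. Link $j$ conserves $2^jy_j+2^{j-1}y_{j-1}$. With Step 3, it follows that throughout the stage
$$\|2^jy_j\|_2\le\|v_j\|_2+O(j^{-2}),\qquad2^jy_j+2^{j-1}y_{j-1}=v_j+O(j^{-2}).\tag{C.8}$$

Consider the iterations with $5j^{-2}\le s_t-\sigma_j\le7j^{-2}$. Their weights sum to at least $j^{-2}$. On them, (i) gives $a_j\ge j^{-6}$ and (ii) gives $g_j=1$. So over the whole stage,
$$\sum_th_t\lambda_t\ge c\,j^{6q-6(q-2)-2}=c\,j^{10}.$$
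Hence $2^jy_j=O(j^{-2})$ when the stage ends, and (C.8) gives $v_{j-1}=v_j+O(j^{-2})$. Summing these errors from (C.7), we obtain for every stage reached so far
$$v_j=u_U+O(1/J).\tag{C.9}$$

We can now recover (C.4). During stage $j>J$, (C.8) and (C.9) give $\|y_j\|_2\le2\cdot2^{-j}$ and $\|y_{j-1}\|_2\le5\cdot2^{-j}$. Step 3 covers the smaller indices. By (iii), a vector $y_i$ with $i<K$ is constant after its stage, and $y_J$ is constant during stage $J$. After stage $K$, the encoder changes $y_K$ by at most $4\cdot2^{-K}$ in total. This completes the induction.

*Step 6: the last block.* Before stage $J$ we have $a_J=0$, and we set $\mu_t=0$. During stage $J$ we have $y_J=2^{-J}v_J$, and we set $\mu_t=\nu_t(q-1)a_J^{q-2}2^{-J}\le C_1B$. For large $J$ we have $2^{-J(1+\beta)}\le B/J$, so (C.5) and (C.9) give $Y_J=\mu_tu_U+O(B/J)$ in both cases. If $s_t\ge0.8$, then (i) gives $a_J\ge J^{-4}/20$, and hence $\mu_t\ge c_1B$. $\square$

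### C.3 Proofs of the Main Results

*Proof of Theorem 4.* Assume the event of Lemma C.2 and consider the trajectory of Lemma C.3. For $W\ne U$, (C.1) gives
$$\langle Y_J(w_t),u_W\rangle\le c_1B/40+O(B/J)\le\tau.$$
If $k\in U$, every $W$ that omits $k$ differs from $U$. Hence $Y_J(w_t)\in\mathcal C_k$. The last term of (C.2) thus has zero gradient along this trajectory for every training example, so the trajectory is also that of (2.2) on $f$.

The iterations with $s_t\ge0.8$ include $t=T$ and have total weight at least $1/6$. For both $w=\bar w_T$ and $w=w_T$,
$$\langle Y_J(w),u_U\rangle\ge c_1B/6-O(B/J)\ge2\tau.$$
So $Y_J(w)$ is at distance at least $\tau$ from $\mathcal C_k$ for every label $k\notin U$. Since $F(w^*)=0$,
$$F(w)-F(w^*)\ge\frac{m-|U|}{2n}\cdot\frac{\tau^2}{4\Lambda^2}.$$

The size $|U|$ is at most a binomial variable with mean $m/2$. Hence $\mathbb E|U|\le m/2$ and $\Pr\{|U|>3m/4\}\le e^{-m/24}$. Lemma C.2 holds conditionally on the sample, and $\tau$ depends only on $q$. This gives the risk bounds in (c) and (d).

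Finally, replace $f(w,z)$ by $f(5w,z)/25$. By the homogeneity of (2.2), this divides the iterates and $w^*$ by $5$ and the risk by $25$. It preserves Assumptions 1 and 2. Lemmas C.1 and C.3 now give (a), (b) and the bound on the iterates. $\square$

*Proof of Theorem 5 and Corollary 6.* We begin with two one-coordinate examples. Both satisfy Assumptions 1 and 2 with $\|w^*\|_p\le1$.

First, let $f(w,z)=\gamma G_{1/2}(1-w(1))$ with $\gamma=1/(2\max\{S,1\})$. All iterates have $w_t(1)\le\gamma S\le1/2$. Hence
$$F(\bar w_T)-F(w^*)\ge\frac1{8\max\{S,1\}}.\tag{C.10}$$

Second, let $f(w,z)=\frac12G_{1/2}(1-zw(1))$, where $z\in\{\pm1\}$ has mean $\varepsilon$ or $-\varepsilon$, with $\varepsilon=1/(4\sqrt n)$. The excess risk is at least $\varepsilon/4$ whenever $w(1)\,\mathbb Ez\le0$. By Pinsker's inequality, the two laws of the sample have total variation distance at most $1/2$. So under one of them the expected excess risk is at least $\varepsilon/16$. This gives the term $n^{-1/2}$.

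For the other term of the lower bound, take the constant $C_p$ of Theorem 4 and set
$$m=\min\big\{n,\lfloor(d/(C_p\log n))^{2/q}\rfloor\big\}.$$
If $m=0$, this term is $O(1/n)$ and is already covered. Otherwise, use (C.10) when $S<C_p(\log n)^{7q}$, and Theorem 4(b),(d) when $S\ge C_p(\log n)^{7q}$. Since $(\log n)^{2/q}\le\log n$, the lower bound of Theorem 5 follows.

For the upper bound, suppose first that $d^{2/q}\log^3n\le n$. Then $\log(2d)=O(\log n)$. The schedule $\eta_t=\sqrt n/T$ with $T=4n_0$ satisfies Assumption 3, and integrating Corollary 3 over $\delta$ gives the claim. Otherwise, take the constant schedule with $T=4n_0$ and $S=1$. Then $\|\bar w_T\|_p\le1$, so the excess risk is at most $2$.

Corollary 6 follows from (C.10) when $S<C_p$, and from Theorem 4(a),(d) with $m=n$ when $S\ge C_p$. $\square$
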